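# Worst-case designs for sparse signal detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $\theta_0=0$ against $k$-sparse alternatives in Gaussian linear regression with $n$ observations and $p$ covariates, and ask how large the design can make the minimax separation distance. Verzelen showed that, for unknown variance and $k\le p^{1/3}$, this distance blows up when $k\log(p/k)\gg n$, for fixed and random designs alike.

For fixed designs we remove this restriction and find the exact exponent. If $k\le n/2$, $n\to\infty$ and $k\log(p/k)/n\to\infty$, the worst-case squared distance is $(p/k)^{(2+o(1))k/(n-k)}$. It is equivalent to $(p/k)^{2k/n}$ if moreover $k^2\log(p/k)=o(n^2)$. When $k$ is proportional to $n$, typical realizations of a Gaussian matrix attain the exponent.

For random Gaussian designs with known covariance, some restriction is necessary: no covariance produces a blow-up while $k\log(1+\sqrt p/k)$ is small compared to $n$. For known variance, every design admits the detection rate of the independent design. The detection constant can nevertheless be strictly worse, as we show for $k=p^\kappa$ with $0<\kappa<1/3$ and $n\ge p^{2/3}$.

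## 1. Introduction

### 1.1 Linear regression and signal detection

We observe an $n\times p$ matrix $\mathbf X$ and
$$\mathbf Y=\mathbf X\theta_0+\sigma Z,\qquad Z\sim\mathcal N(0,I_n).$$
The design is either *fixed*, or *Gaussian* with independent $\mathcal N(0,\Sigma)$ rows. The task is to decide whether $\theta_0=0$, knowing that $\theta_0$ has at most $k$ non-zero entries. Its difficulty is measured by the smallest signal-to-noise ratio $\rho^2$ that can be detected uniformly.

### 1.2 Sparsity and ultra-high dimensionality

Verzelen [15] calls the problem *ultra-high dimensional* when
$$L=\frac kn\log\frac pk$$
is large. He proves that, for unknown $\sigma$, the worst-case value of $\rho^2$ then lies between $e^{C_1L}$ and $e^{C_2L}$. He also finds that fixed and Gaussian designs behave alike, and that independent covariates are the hardest case up to constants.

His lower bounds for unknown variance assume $k\le p^{1/3}$. The method extends to $k\le p^{1/2-\gamma}$ but stops near $\sqrt p$. Its prior is independent of $\mathbf X$, and for larger $k$ such a prior can be detected through $\|\mathbf X^T\mathbf Y\|$. The excluded range contains every problem in which $k$, $n$ and $p$ are proportional.

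### 1.3 Our contribution and related work

1. **The exact blow-up for fixed designs.** For $k\le n/2$, $n\to\infty$ and $L\to\infty$, the worst-case value of $\log\rho^2$ is equivalent to $2k\log(p/k)/(n-k)$. The lower bound uses priors adapted to the design, under which a sparse signal plus weak noise is close in total variation to strong noise. We build one from lattices for $k\ll n$, and one for realizations of a Gaussian matrix, which covers $k\asymp n$.

2. **Random designs do not follow.** With known $\Sigma$, we have $\rho^2\le Ck\log(1+\sqrt p/k)/n$ whenever this bound is small. For instance, take $p=n^{3/2}$ and $k=n/(\log n)^{2/3}$. Every Gaussian design has $\rho^2\le Cn^{-1/4}$, whereas the worst fixed design has $\rho^2\sim\exp\{(\log n)^{1/3}\}$.

3. **Independent covariates are the worst case only up to a constant.** For known variance, the rate $\{k\log(1+\sqrt p/k)\wedge\sqrt n\}/n$ is achievable for every design. This closes the logarithmic gap of [15, Remark 4.3]. In contrast, the sharp boundary of [11] fails for some designs when $k=p^\kappa$ with $0<\kappa<1/3$ and $n\ge p^{2/3}$.

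For $k$ below $\sqrt p$, the blow-up also appears in Ingster, Tsybakov and Verzelen [11]. In that range, the constant $2$ appears in the threshold of Reeves, Xu and Zadik [13] for binary signals and random designs. The rate $\sqrt p/n$ for known $\Sigma$ and unknown variance is due to Dicker [9] and to Verzelen and Gassiat [16]. The latter leave a logarithmic gap near $k=\sqrt p$ for general $\Sigma$. The rate $k\log(1+\sqrt p/k)$ was known for orthogonal designs [4, 7] and for isotropic random designs [6]. Sharp constants for weakly correlated designs are in [1, 11].

The lattice construction combines lattice smoothing [12], dithering (see [5]) and a count of stopping sets from coding theory [8]. The Gaussian construction hides a vector in the kernel of $\mathbf X$, an idea taken from the quiet planting of Bandeira, Kunisky and Wein [3]. Here the hidden vector is the error of an unbiased random sparsification, as in Maurey's empirical method.

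### 1.4 Organization of the paper

Section 3 gives an overview and Section 4 the precise statements. Section 5 discusses variance estimation and open cases. Lower bounds are proved in Section 6 and upper bounds in Section 7. Section 8 contains two auxiliary lemmas.

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\Theta[k,p]$ for the set of $k$-sparse vectors. The total variation distance is $d_{TV}\in[0,1]$. The density of $\mathcal N(0,tI)$ is $\phi_t$, in the dimension of its argument. We set
$$\psi=k\log(1+\sqrt p/k),$$
which is of order $k\log(ep/k^2)$ if $k^2\le p$ and of order $\sqrt p$ otherwise.

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. Constants $C$ may depend on $(\alpha,\delta)$, and any other dependence is indicated.

As in [15], $\rho_F^*[k,\mathbf X]$ is the infimum of the $\rho$ for which some level-$\alpha$ test has power at least $1-\delta$ at every $\theta_0\in\Theta[k,p]$ with $\|\mathbf X\theta_0\|^2\ge n\rho^2\sigma^2$. For Gaussian designs, $\rho_R^*[k,\Sigma]$ is defined by the condition $\|\Sigma^{1/2}\theta_0\|\ge\rho\sigma$, and the test may depend on $\Sigma$. An additional index $U$ means that level and power must hold for all $\sigma>0$. Omitting $\mathbf X$ or $\Sigma$ means taking the supremum over it.

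**Definition 2.1.** A fixed design $\mathbf X$ *imitates noise of variance $R$ up to $\varepsilon$* if there is a random $\theta\in\Theta[k,p]$, independent of $Z$, such that the law of $\mathbf X\theta+Z$ is within $\varepsilon$ of $\mathcal N(0,RI_n)$ in total variation.

## 3. Main results

The table gives the worst-case squared separation distances.

| | Fixed design | Gaussian design |
|---|---|---|
| Known variance | at most $C(\psi\wedge\sqrt n)/n$ | at most $C(\psi\wedge\sqrt n)/n$, if $n\ge C$ |
| Unknown variance | $(p/k)^{(2+o(1))k/(n-k)}$, if $k\le n/2$ and $n,L\to\infty$ | at most $C\psi/n$, if $C\psi\le n$ |

In three of the four problems, the effective dimension $\psi$ stops growing at $\sqrt p$, whatever the design. In the fourth, the full entropy $k\log(p/k)$ of the supports determines the answer.

## 4. Hypothesis testing

### 4.1 Known variance

**Theorem 4.1.** For all $1\le k\le p$ and all designs $\mathbf X$,
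$$(\rho_F^*[k,\mathbf X])^2\le C\,\frac{\psi\wedge\sqrt n}{n}.$$
If $n\ge C$, the same bound holds for $(\rho_R^*[k,\Sigma])^2$ and all $\Sigma$.

**Remark 4.1 [Optimality].** When $\alpha+\delta\le1/2$, a lower bound of this order is known for orthogonal designs [4] and for $\Sigma=I_p$ [15, proof of Theorem 4.1]. Of the two logarithms in [15, Remark 4.3], the one in the lower bound is therefore correct.

Suppose now that $k=\lfloor p^\kappa\rfloor$ with $0<\kappa<1/2$, and that $k\log p=o(\sqrt n)$. The detection boundary for independent covariates is then $n\rho^2=\varphi(\kappa)^2k\log p$ [11], where
$$\varphi(\kappa)^2=\begin{cases}2(1-\sqrt\kappa)^2,&\kappa\le1/4,\\ 1-2\kappa,&\kappa>1/4.\end{cases}$$

**Theorem 4.2.** Fix $0<\kappa<1/3$. If $p\to\infty$, $k=\lfloor p^\kappa\rfloor$ and $n\ge p^{2/3}$, then
$$\varphi(\kappa)^2<\liminf\frac{n(\rho^*_F[k])^2}{k\log p}\le\limsup\frac{n(\rho^*_F[k])^2}{k\log p}\le2(1-2\kappa).$$

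### 4.2 Unknown variance

#### 4.2.1 Gaussian design

**Proposition 4.3.** If $1\le k\le p$ and $C\psi\le n$, then $(\rho^*_{R,U}[k,\Sigma])^2\le C\psi/n$ for every $\Sigma$.

**Remark 4.2 [Location of the transition].** For $\Sigma=I_p$, the exponential lower bound of [15, Lemma 9.3] requires $k\log(p/(e^3k^2))\ge2n$. Proposition 4.3 shows that a condition $\psi\gtrsim n$ is needed for every covariance.

#### 4.2.2 Fixed design

**Theorem 4.4.** If $1\le k\le p\wedge(n/2)$, then $(\rho^*_{F,U}[k])^2\le C(p/k)^{2k/(n-k)}$. Moreover, for every $\varepsilon\in(0,1)$, if $n/k\ge C(\varepsilon)$ and $L\ge C(\varepsilon)$, then
$$(1-\varepsilon)\Big(\frac pk\Big)^{2k/(n+4k)}\le(\rho^*_{F,U}[k])^2\le(1+\varepsilon)\Big(\frac pk\Big)^{2k/(n-k)}.$$

The design behind this lower bound is built for the purpose. The next result concerns typical matrices.

**Theorem 4.5.** Let $\varepsilon\in(0,1)$. Assume that $C(\varepsilon)\le k\le n/2$, that $p\ge n$ and that
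$$2\le R\le\frac{(p/k)^{(2-\varepsilon)k/(n-k)}}{C(\varepsilon)\log(p/k)}.\tag{4.1}$$
With probability at least $1-\varepsilon$, a matrix $\mathbf X$ with independent $\mathcal N(0,1)$ entries imitates noise of variance $R$ up to $\varepsilon$. If also $3\varepsilon<1-\alpha-\delta$ and $R\ge C(\varepsilon)$, these realizations satisfy
$$(\rho^*_{F,U}[k,\mathbf X])^2\ge(1-\varepsilon)R.$$

**Corollary 4.6.** If $k\le n/2$, $n\to\infty$ and $L\to\infty$, then
$$\log\big\{(\rho^*_{F,U}[k])^2\big\}\sim\frac{2k}{n-k}\log\frac pk.$$
If moreover $Lk/n\to0$, then $(\rho^*_{F,U}[k])^2\sim(p/k)^{2k/n}$.

*Proof.* Along subsequences with $n/k\to\infty$, apply Theorem 4.4. Along subsequences with $n/k$ bounded, we have $k\to\infty$ and $\log\log(p/k)=o(L)$, so Theorem 4.5 gives the lower bound. If $Lk/n\to0$, the ratio of the two powers in Theorem 4.4 tends to one. ∎

**Remark 4.3 [Conditioning on the design].** Fix $k/n\le1/2$, then fix $p/n$ large, and let $n\to\infty$. For a Gaussian design, one test detects any given $\theta_0$ with $\rho^2\ge C\sqrt p/n$, which is of order $n^{-1/2}$. Yet for most realizations of the same matrix, every level-$\alpha$ test misses some $k$-sparse vector whose $\rho^2$ is a positive power of $p/n$. The two statements are compatible because that vector depends on the realization.

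## 5. Discussion

Suppose that $\mathbf X$ imitates noise of variance $R$ up to $\varepsilon$. Then every estimator of $\sigma^2$ errs by a factor of at least $\sqrt R$, with probability at least $(1-\varepsilon)/2$, for some $\sigma$ and some $\theta_0\in\Theta[k,p]$. To see this, compare the probabilities of $\{\widehat\sigma^2\ge\sqrt R\}$ under the two laws in Definition 2.1. Both of our unknown-variance lower bounds establish this property. Hence, for $k\le n/2$ and large $n$ and $L$, the exponential lower bound of [15, Proposition 8.1] does not need $k\le p^{1/3}$.

We do not determine the following:

- $\rho^*_{F,U}[k]$ when $k>\sqrt p$ and $L$ is small;
- whether the logarithm in (4.1) can be removed;
- the exact constant in Theorem 4.2.

Our tests use the value of $k$ and are not computationally efficient.

## 6. Proofs of the minimax lower bounds

**Lemma 6.1.** Assume that $3\varepsilon<1-\alpha-\delta$ and $n\wedge R\ge C(\varepsilon)$. If $\mathbf X$ imitates noise of variance $R$ up to $\varepsilon$, then $(\rho^*_{F,U}[k,\mathbf X])^2\ge(1-\varepsilon)R$.

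*Proof.* Let $\mathbf Y=\mathbf X\theta+Z$. Since $\|\mathbf X\theta\|\ge\|\mathbf Y\|-\|Z\|$, we have $\|\mathbf X\theta\|^2\ge(1-\varepsilon)nR$ with probability at least $1-2\varepsilon$. A test with power $1-\delta$ on this set rejects with probability at least $1-\delta-2\varepsilon$. If it has level $\alpha$ at variance $R$, it rejects with probability at most $\alpha+\varepsilon$. These two bounds are incompatible. ∎

### 6.1 Proof of the lower bound in Theorem 4.4

We split the observations into about $k$ blocks and spend one column on each. This imitates noise well within a block, but the errors add up over the blocks. A low-dimensional random shift, shared between blocks, cancels most of these errors.

Let $\gamma>0$ be small in terms of $(\varepsilon,\alpha,\delta)$, and put
$$k_0=\lfloor k^2/n\rfloor,\qquad B=k-2k_0,\qquad d=\lceil n/B\rceil,\qquad m=\lfloor k_0/d\rfloor.$$
Then $n/k\le d\le n/k+4$ and $B\le(m+1)d^2$. We work in $(\mathbb R^d)^B$ and keep the first $n$ coordinates at the end. Let
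$$\tau=(1-5\gamma)(p/k)^{1/d},\qquad R=1+\tau^2,\qquad a=\tau^2/R.$$
By assumption, $d$ and $\tau$ are as large as we wish in terms of $\gamma$.

**Step 1: a lattice.** Set $V=\{(1-\gamma)\sqrt{2\pi ea}\}^d$. For a lattice $\mathcal L\subset\mathbb R^d$ of covolume $V$, write
$$\bar f(x)=V\sum_{z\in\mathcal L}f(x+z).$$
Norms of periodic functions refer to the uniform probability on $\mathbb R^d/\mathcal L$. We claim that some $\mathcal L$ has three properties:

- (a) $\|\bar\phi_a-1\|_1\le\eta:=4e^{-\gamma^2d/4}$;
- (b) $\bar\phi_{a\tau^2}\le8$;
- (c) at most $p/(2k)$ lattice points have norm at most $(1+2\gamma)\tau\sqrt d$.

By Siegel's theorem [14], a Haar random lattice of covolume $V$ satisfies $\mathbb E\sum_{z\ne0}F(z)=V^{-1}\int F$ for every integrable $F\ge0$.

For (a), let $f(x)=\phi_a(x)\mathbf 1\{\|x\|^2\ge(1-\gamma)ad\}$. Then $\int f\ge1-e^{-\gamma^2d/4}$ and $V\sup f\le e^{-\gamma d/2}$. The variance of $\bar f$ on the torus is $V\sum_z(f*f)(z)-(\int f)^2$. Its expectation is $V\int f^2\le e^{-\gamma d/2}$.

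For (b), the function $\bar\phi_{a\tau^2}$ has positive Fourier coefficients, so it is largest at $0$. Its expected value there is $1+V\phi_{a\tau^2}(0)\le2$.

For (c), the expected number of points is at most
$$1+\Big\{\frac{(1+2\gamma)\tau}{(1-\gamma)\sqrt a}\Big\}^d\le1+(1-\gamma)^d\,\frac pk.$$

By Markov's inequality, some lattice keeps these three quantities below four times their expectations. This proves the claim.

By (a), the ball of radius $2\sqrt d$ covers more than half of the torus. Every point of the torus is therefore a difference of two points of that ball. Hence the Voronoi cell lies in the ball of radius $4\sqrt d$.

**Step 2: the prior.** If $m\ge1$, draw indices $i(b),j(b)$, for $b\le B$, independently and uniformly in $\{1,\dots,m\}$. Let $u_1,\dots,u_m$ be independent and uniform on the Voronoi cell, and set $U_b=u_{i(b)}+u_{j(b)}$. If $m=0$, set $U_b=0$.

Given $u$, assign to each $z\in\mathcal L^B$ the weight $\prod_bV\phi_{\tau^2}(z_b+U_b)$, and put $\mu_b=z_b+U_b$. This defines a finite measure for $\mu$. We have
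$$\phi_{\tau^2}(\mu)\,\phi_1(y-\mu)=\phi_R(y)\,\phi_a(\mu-ay).$$
So $\mu+Z$ has density
$$\ell(y)=\mathbb E_u\prod_b\bar\phi_a(U_b-ay_b)$$
with respect to $\mathcal N(0,RI)$. Expanding the product gives
$$\ell(y)-1=\sum_{J\ne\emptyset}\mathbb E_u\prod_{b\in J}(\bar\phi_a-1)(U_b-ay_b).$$

By (a) and (b), a term with $|J|=j$ has norm at most $(8\eta)^j$ in $L^1(\mathcal N(0,RI))$. The term vanishes if some index occurs exactly once among its $2j$ draws, as we see by integrating the corresponding $u_i$ first.

If no index occurs exactly once, at least $j$ draws repeat an earlier value. This has probability at most
$$\binom{2j}{j}\Big(\frac{2j}m\Big)^j\le\Big(\frac{16j}{m+1}\Big)^j.$$
For $m=0$ the last bound exceeds one, so we may use it in that case too. Averaging over the indices,
$$\mathbb E\|\ell-1\|_1\le\sum_{j\ge1}\Big(\frac{eB}{j}\Big)^j(8\eta)^j\Big(\frac{16j}{m+1}\Big)^j\le\sum_{j\ge1}(128e\,d^2\eta)^j\le\frac\gamma4.$$
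Fix indices achieving this bound and normalize the measure. The law of $\mathbf Y=\mu+Z$ is then within $\gamma/4$ of $\mathcal N(0,RI)$.

**Step 3: the design.** Take the following columns, and complete them with zero columns:

- in each block, the lattice points counted in (c);
- the $Bd$ coordinate vectors;
- the $md$ columns of the linear map $u\mapsto U$.

There are at most $p/2+kd+k\le p$ of them, because $p/k=e^{Ln/k}$.

Call a block *large* if $\|\mu_b\|>(1+\gamma)\tau\sqrt d$. In any other block,
$$\|z_b\|\le\|\mu_b\|+8\sqrt d\le(1+2\gamma)\tau\sqrt d,$$
so $z_b$ is a single column. A large block needs $d$ columns. If at most $m$ blocks are large, then $\mu$ is a combination of $B+2md\le k$ columns.

A large block satisfies $\|\mathbf Y_b\|>(1+\gamma/2)\sqrt{Rd}$ or $\|Z_b\|>2\sqrt d$. For Gaussian vectors, the expected number of blocks of either kind is at most $Be^{-c\gamma^2d}\le(m+1)d^2e^{-c\gamma^2d}$, with $c>0$ universal. By Markov's inequality and Step 2, more than $m$ blocks are large with probability at most $\gamma/2$. On that event we set $\theta=0$.

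The design thus imitates noise of variance $R$ up to $\gamma$. Since $R\ge(1-5\gamma)^2(p/k)^{2k/(n+4k)}$, Lemma 6.1 concludes the proof. ∎

### 6.2 Proof of Theorem 4.5

Let $\gamma=\varepsilon/100$, $Q=p/k$ and $\tau^2=R-1$. By enlarging the constant in (4.1), we may assume that $k$ and $(k/n)\log Q$ exceed any given function of $\gamma$.

We start from a Gaussian signal $\mu$ and round its least-norm preimage, without bias, to a sparse vector. We then keep only the roundings whose image is still almost parallel to $\mu$. Unbiasedness is what makes this selection hard to detect.

**Step 1: rounding.** Fix a set $S_0$ of $k_0=\lceil\gamma k\rceil$ coordinates. Choose $\nu$ so that a uniform vector $v$ on the sphere of radius $\nu$ in $\mathbb R^p$ satisfies
$$\mathbb E\sum_{i\notin S_0}|v_i|=(1-5\gamma/2)k.$$
Then $\nu^2\asymp k/Q$. Set
$$t_0=\frac{\sqrt\gamma}{12},\qquad K=\frac{256}{t_0^2},\qquad\lambda_0=\frac{64Kn}{k},\qquad s^2=\frac1{2\lambda_0}.$$
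Given $v$, draw the coordinates of $\theta$ independently, as follows.

- If $i\in S_0$, set $\theta_i=v_i+\zeta_i$ with $\zeta_i\sim\mathcal N(0,s^2)$.
- If $i\notin S_0$ and $|v_i|>1$, set $\theta_i=v_i$.
- Otherwise, declare $i$ *active* with probability $|v_i|$. An active $\theta_i$ has the sign of $v_i$ and a modulus uniform on $[1/2,3/2]$. An inactive $\theta_i$ is zero.

Let $S$ be the active set and $\xi=\theta-v$. Given $v$, the $\xi_i$ are independent and centered. Outside $S_0$ they satisfy $|\xi_i|\le3/2$ and $\mathbb E\xi_i^2\le2|v_i|$. Define the event
$$\mathcal T=\big\{(1-3\gamma)k\le|S|\le(1-2\gamma)k,\quad\|\zeta\|^2\le k,\quad|\langle\xi,v\rangle|\le C_1\nu Q^{-1/2}\big\}.$$

For uniform $v$ and a large universal $C_1$, we have $\mathbb P(\mathcal T)\ge1/2$. This follows from Chebyshev's and Markov's inequalities and the next three observations.

- The sum $\sum_{i\notin S_0}|v_i|$ has variance at most $C\nu^2$, by the Poincaré inequality on the sphere. Coordinates larger than one contribute at most $\nu^2$ to it.
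- Given $v$, the variance of $|S|$ is at most its mean.
- We have $\mathbb E\|\zeta\|^2=k_0s^2$ and $\mathbb E\langle\xi,v\rangle^2\le2\,\mathbb E\sum_i|v_i|^3+\mathbb E\|v_{S_0}\|^2\le C\nu^2/Q$.

Write $\theta=\omega v+\theta_\perp$ with $\theta_\perp\perp v$. On $\mathcal T$, the support of $\theta$ has size at most $|S|+k_0+\nu^2\le k$, and
$$\tfrac12\le\omega\le\tfrac32,\qquad\tfrac13\sqrt k\le\|\theta_\perp\|\le\|\theta\|\le3\sqrt k.$$

**Step 2: weights.** Write $\mathbf X=AU$ with $A=(\mathbf X\mathbf X^T)^{1/2}$. The matrix $U$ has Haar distributed orthonormal rows and is independent of $A$. Let $\mathcal A$ be the event that $A$ has condition number at most $2$. Since $p/n$ is large, $\mathbb P(\mathcal A)\ge1/2$.

For $\mu\ne0$, put $x=A^{-1}\mu/\|A^{-1}\mu\|$ and $v=\nu U^Tx$, and round $v$ to $\theta$. Then
$$U\theta=\omega\nu x+U\theta_\perp,\qquad U\theta_\perp\in x^\perp.$$
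Let $M=2\sqrt n$, and let $c_1,c_2$ be the constants of Lemma 8.1. For small $h>0$, define
$$w_h=\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal T}\,c_1^{-1}\|\theta_\perp\|^{n-1}\,\phi_{h^2}(U\theta_\perp)\,\mathbf 1\{\|U\theta_\perp\|\le Mh\},\qquad\ell_h(\mu)=\mathbb E_\theta\,w_h.$$
Here $\phi_{h^2}$ is a density on $x^\perp$. We let $h\to0$ with all other parameters fixed.

By rotation invariance, $z_h=\mathbb E_{\mathbf X}\ell_h(\mu)$ does not depend on $\mu$. Given $v$, the restriction of $U$ to $v^\perp$ is again Haar distributed. Lemma 8.1 therefore gives
$$z_h\to\mathbb P(\mathcal A)\,\mathbb P(\mathcal T)\,\mathbb P(\chi^2_{n-1}\le4n).$$
In particular, $z_h\ge1/8$ for small $h$.

Let $\mu\sim\mathcal N(0,\tau^2I_n)$, and let $\mu'$ be a conditionally independent copy of $\mu$ given $\mu+Z$. Both are independent of $\mathbf X$.

**Lemma 6.2.** $\displaystyle\limsup_{h\to0}\mathbb E[\ell_h(\mu)\ell_h(\mu')]\le C(\gamma)\,n/k$.

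**Step 3: conclusion from Lemma 6.2.** Split the columns into $q=\lceil C_2(\varepsilon)n/k\rceil$ groups of size $\lfloor p/q\rfloor$. Since $(2q)^{4k/n}$ is bounded in terms of $\varepsilon$, each group satisfies our assumptions once the constant in (4.1) is large enough.

Draw $\mu$, choose a group uniformly, round within that group, and apply the weight $w_h/z_h$. Under this finite measure, $\mu+Z$ has density
$$\bar\ell(y)=\frac1{qz_h}\sum_{g=1}^q\mathbb E_\mu\big[\ell_h^{(g)}(\mu)\mid\mu+Z=y\big]$$
with respect to $\mathcal N(0,RI_n)$. For each $y$, this is an average of $q$ independent variables of mean one. By Lemma 6.2,
$$\mathbb E_{\mathbf X}\|\bar\ell-1\|_2^2\le C(\gamma)\frac{n}{kq}.$$
For large $C_2(\varepsilon)$, we obtain $\mathbb E_{\mathbf X}\|\bar\ell-1\|_1\le\varepsilon^2/4$.

Where the weight is positive, the vector $\widetilde\theta=\|A^{-1}\mu\|\,\theta/(\omega\nu)$ is $k$-sparse and satisfies
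$$\|\mathbf X\widetilde\theta-\mu\|\le4Mh\|\mu\|/\nu.$$
Replacing $\mu+Z$ by $\mathbf X\widetilde\theta+Z$ thus changes the density by $O(h)$ in expected $L^1$ norm. By Markov's inequality, the total $L^1$ error is at most $\varepsilon/2$ with probability at least $1-\varepsilon$. Normalizing the measure proves the first assertion. The second follows from Lemma 6.1. ∎

**Proof of Lemma 6.2.** Primes denote the objects attached to $\mu'$. Let $\Pi$ be the projection onto the plane spanned by $v$ and $v'$, and let $\Delta=\sin\angle(v,v')=\sin\angle(x,x')$. Let $e$ and $e'$ be unit vectors of this plane orthogonal to $v$ and $v'$ respectively. Put
$$a=\theta-\Pi\theta,\qquad t=\sin\angle(a,a'),$$
$$H=\frac1{s^2\|e_{S_0}\|\,\|e'_{S_0}\|},\qquad\Gamma=\sup_{w\in\Theta[2k,p]\setminus\{0\}}\frac{\|\Pi w\|}{\|w-\Pi w\|}.$$
Given $(A,\mu,\mu')$, the plane is uniformly distributed, and so is each of $e$ and $e'$. The inverse moments of the beta law give
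$$\mathbb E[H^2\mid A,\mu,\mu']^{1/2}\le C(\gamma)\,Qn/k.\tag{6.1}$$

Condition also on $(v,v')$. Let $\mathbb M$ be the law of $(\theta,\theta')$ weighted by $\phi_{h^2}(\langle\theta,e\rangle)\,\phi_{h^2}(\langle\theta',e'\rangle)$. Integrating $(\zeta,\zeta')$ first shows that
$$\mathbb M(E)\le H\,\mathbb P(E)\quad\text{for every event }E\text{ that does not involve }(\zeta,\zeta').\tag{6.2}$$
Define
$$\mathcal G=\mathcal T\cap\mathcal T'\cap\{|\langle\theta,e\rangle|\vee|\langle\theta',e'\rangle|\le Mh\}.$$
On $\mathcal G$ and for small $h$, both $\|a\|$ and $\|a'\|$ lie in $[\sqrt k/4,3\sqrt k]$. Since $\theta_\perp=\langle\theta,e\rangle e+a$, the kernel factorizes:
$$\phi_{h^2}(U\theta_\perp)=\phi_{h^2}(\langle\theta,e\rangle)\,\phi_{h^2}(Ua).$$
The last factor is a density in dimension $n-2$.

We first discard the event $\Delta\le52Mh/\nu$. There, bound $\phi_{h^2}(Ua')$ by $h^{2-n}$, and use (6.1), (6.2) and the boundedness of the density of $Ua$. On $\mathcal A$, this event has probability $O(h^{n-1})$ by Lemma 8.2. Its contribution is therefore $O(h)$.

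From now on, assume $\Delta>52Mh/\nu$. Integrating the restriction of $U$ to the complement of the plane, Lemma 8.1 gives, for small $h$,
$$\mathbb E[\ell_h(\mu)\ell_h(\mu')\mid A,\mu,\mu',v,v']\le\mathbf 1_{\mathcal A}\,\frac CQ\,\mathbb M[t^{2-n};\mathcal G].\tag{6.3}$$
Let $N=\lceil(1-4\gamma)k\rceil$ and $m=n+1-N$, so that $n/2\le m\le n-2$.

**FACT 1.** $\mathbb M[t^{2-n};\mathcal G,\ t\ge t_0]\le C(\gamma)H$.

**FACT 2.** $\mathbb M[t^{2-n};\mathcal G,\ t<t_0]\le C^nH\,Q^{-N}(\Gamma\sqrt Q/\Delta)^m$.

Insert these bounds in (6.3). The Cauchy–Schwarz inequality, (6.1) and Lemma 8.2 yield
$$\limsup_{h\to0}\mathbb E[\ell_h(\mu)\ell_h(\mu')]\le C(\gamma)\frac nk\Big[1+Q^{-N}(CR\log Q)^{m/2}\Big].$$
Since $m\le(1+5\gamma)(n-k)$, we have $2N/m\ge(2-\varepsilon)k/(n-k)$. By (4.1), the bracket is at most $2$. ∎

*Proof of FACT 1.* Let $W=\langle\xi,\xi'\rangle$. On $\mathcal G$ we have $|W|\le16k$, $a=\xi-\Pi\xi$ and $\|\Pi\xi\|^2\le C/Q$, and likewise for $\xi'$. Hence
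$$1-t^2\le512\,W^2/k^2+C/p^2.$$
For $t\ge t_0$, this implies
$$t^{2-n}\le\exp\Big\{\frac{n(1-t^2)}{2t_0^2}\Big\}\le C(\gamma)\exp(KnW^2/k^2).$$

Let $|\lambda|\le\lambda_0$, so that $|\lambda|s^2\le1/2$. Tilting the law of $(\zeta,\zeta')$ by $e^{\lambda\langle\zeta,\zeta'\rangle}$ gives a Gaussian measure with covariance at least $\frac23s^2I$. Its total mass is $(1-\lambda^2s^4)^{-k_0/2}\le e^{k_0\lambda^2s^4}$. After normalization, the density of $(\langle\zeta,e\rangle,\langle\zeta',e'\rangle)$ is still at most $H$.

For $i\notin S_0$, the product $\xi_i\xi_i'$ is centered and bounded by $9/4$. Therefore
$$\mathbb Ee^{\lambda\xi_i\xi_i'}\le1+2\lambda^2e^{3\lambda_0}|v_iv_i'|.$$
Since $\sum_i|v_iv_i'|\le\nu^2\le Ck/Q$ and $\log Q$ is large compared to $\lambda_0$,
$$\mathbb M[e^{\lambda W}]\le H\exp\{\lambda^2(k_0s^4+2e^{3\lambda_0}\nu^2)\}\le H\exp(8k\lambda^2/\lambda_0).$$
For $0\le r\le16k$, take $\lambda=\pm r\lambda_0/(16k)$. This gives
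$$\mathbb M(|W|\ge r)\le2H\exp(-2Knr^2/k^2).$$
Integrating the tail, we get $\mathbb M[e^{KnW^2/k^2};|W|\le16k]\le3H$. ∎

*Proof of FACT 2.* Work on $\mathcal G$. Let $b=\langle a,a'\rangle/\|a'\|^2$ and $w=\theta-b\theta'$. Then $|b|\le12$, the vector $w$ is $2k$-sparse, and
$$\|w-\Pi w\|=t\|a\|\le3t\sqrt k.$$
Since $|\langle v,e'\rangle|=\nu\Delta$,
$$\|\Pi w\|\ge|\langle w,e'\rangle|\ge\nu\Delta/2-13Mh\ge\nu\Delta/4.$$
By the definition of $\Gamma$, it follows that $t\ge t_*:=\Delta/(C\Gamma\sqrt Q)$.

Suppose now that $t\le u\le t_0$. Then $\|w\|\le3u\sqrt k+C\nu$. For $i\in S\setminus S'$, we have $|\theta_i|\ge1/2$ and $|\theta_i'|\le|v_i'|$. Therefore
$$\tfrac12|S\setminus S'|^{1/2}\le3t_0\sqrt k+C\nu\le\tfrac12\sqrt{\gamma k}.$$
Thus two events occur, neither of which involves $(\zeta,\zeta')$:

1. $|S\cap S'|\ge N$ and $|S|\le k$;
2. $\theta_S$ is within $3u\sqrt k$ of the span of $\theta'_S$, $v_S$ and $v'_S$.

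The first has probability at most $(\sum_i|v_iv_i'|)^N/N!\le(C/Q)^N$.

Given $S$ and $\theta'$, the vector $\theta_S$ is uniform on a unit cube contained in the ball of radius $2\sqrt k$. The second event confines it to the product of a three-dimensional ball of radius $2\sqrt k$ and an $(|S|-3)$-dimensional ball of radius $3u\sqrt k$. When $N\le|S|\le k$, this set has volume at most $C^ku^{N-3}$.

By (6.2), we conclude that
$$\mathbb M(\mathcal G,\ t\le u)\le C^kHQ^{-N}u^{N-3}.$$
Summing over dyadic ranges of $t$ between $t_*$ and $t_0$ gives the bound $C^nHQ^{-N}t_*^{-m}$. ∎

### 6.3 Proof of the lower bound in Theorem 4.2

The signal will be a sum of pairs of slightly anticorrelated columns. Each column then reveals less than its share of the energy.

For $\nu>0$, define
$$f(\nu)=\max_{1<q\le2}\Big\{\frac\nu q-\frac\kappa{q-1}\Big\}=\begin{cases}\nu/2-\kappa,&\nu\le4\kappa,\\(\sqrt\nu-\sqrt\kappa)^2,&\nu>4\kappa.\end{cases}$$
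Set $M_0=f(1)=\varphi(\kappa)^2/2$. We claim that
$$f(2-2\kappa)>2M_0.\tag{6.4}$$
If $1/4\le\kappa<1/3$, then $2-2\kappa>4\kappa$, so $f(2-2\kappa)>1-2\kappa=2M_0$. If $\kappa<1/4$, then (6.4) reads $\sqrt{1-\kappa}>1-(1-2^{-1/2})\sqrt\kappa$. The difference of the two sides is concave in $\sqrt\kappa$, zero at $\kappa=0$ and positive at $\kappa=1/4$. This proves (6.4).

**The planted model.** Fix a small $\eta>0$ and put
$$r=\eta^{2/3},\qquad M=M_0+\eta^{3/4},\qquad b=2\kappa+\eta^{3/4},$$
$$B=\lfloor p^b\rfloor,\qquad P=\lfloor p/(2B)\rfloor,\qquad d=\lceil\eta^{-1}\log p\rceil.$$
For small $\eta$ and large $p$, we have $Bd\le n$. The design is block diagonal, padded with zeros. It has $B$ blocks, each with $d$ rows and with columns $g_1,\dots,g_P,g'_1,\dots,g'_P$.

Under the null law, these columns and $\mathbf Y$ are independent standard Gaussian vectors. Under the planted law, each block is independently active with probability $\pi=(1-\eta)k/(2B)$. In an active block, a uniformly chosen pair $(g_i,g_j')$ has coordinatewise correlation $-r$. The signal in that block is $a(g_i+g_j')$, where $a>0$ is defined by $2a^2(1-r)=4M\eta$.

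With probability tending to one, the coefficient vector $\theta$ is $k$-sparse and
$$\|\mathbf X\theta\|^2=(2+o(1))(1-\eta)Mk\log p.$$
For small $\eta$, we have $(1-\eta)M>M_0$.

**Moments of the likelihood ratios.** In an active block, each coordinate of $(\mathbf Y,g_i,g_j')$ has covariance $I+D$, where
$$D=\begin{pmatrix}4M\eta&s&s\\s&0&-r\\s&-r&0\end{pmatrix},\qquad s^2=2M\eta(1-r).$$
For $l=0,1,2$, let $\ell_l$ be the likelihood ratio of the first $l+1$ of these three vectors, and let $D_l$ be the corresponding submatrix. For $1<q\le2$, the null expectation is
$$\mathbb E\ell_l^q=\det(I+D_l)^{-d(q-1)/2}\,\det(I-(q-1)D_l)^{-d/2}.$$
Its logarithm equals
$$d\big\{q(q-1)\operatorname{tr}(D_l^2)/4+O(|\operatorname{tr}D_l^3|+\operatorname{tr}D_l^4)\big\}.$$
For fixed $q$, we therefore have $\mathbb E\ell_l^q=p^{q(q-1)E_l+o(1)}$, with
$$E_0=O(\eta),\qquad E_1=M(1-r)+O(\eta),\qquad E_2=2M+O(\eta^{1/3}).$$

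Let $\nu_l=b+l(1-b)$. Choose $q_0=2$, and let $q_1$ and $q_2$ attain $f(1)$ and $f(2-2\kappa)$. For small $\eta$,
$$E_l<\frac{\nu_l}{q_l}-\frac{\kappa}{q_l-1},\qquad l=0,1,2.\tag{6.5}$$
The three cases follow respectively from $\eta\ll\eta^{3/4}$, from $\eta^{3/4}\ll r$, and from (6.4).

**Hellinger distance.** The likelihood ratio of one block is $1+\xi$, where
$$\xi=\pi\Big\{P^{-2}\sum_{i,j}\ell_2(\mathbf Y,g_i,g_j')-1\Big\}.$$
Its Hoeffding decomposition given $\mathbf Y$ reads $\xi=\xi_0+\xi_1+\xi_1'+\xi_2$, where the subscript is the number of columns on which the kernel depends.

For independent centered variables and $1\le q\le2$, the von Bahr–Esseen inequality [2] states that $\mathbb E|\sum V_i|^q\le2\sum\mathbb E|V_i|^q$. Applying it conditionally $l$ times, and then Jensen's inequality, gives
$$\mathbb E|\xi_l|^q\le C\pi^qP^{-l(q-1)}\,\mathbb E\ell_l^q.$$
We also have
$$(\sqrt{1+\xi}-1)^2\le|\xi|\wedge\xi^2\le16\big(|\xi_0|^{q_0}+|\xi_1|^{q_1}+|\xi_1'|^{q_1}+|\xi_2|^{q_2}\big).$$
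Summing over the $B$ blocks, the squared Hellinger distance between the two laws of $(\mathbf X,\mathbf Y)$ is at most
$$C\sum_{l=0}^2p^{\,q_l\kappa-(q_l-1)\nu_l+q_l(q_l-1)E_l+o(1)}.$$
By (6.5), it tends to zero.

Finally, condition on $\mathbf X$ under the planted law. The expected distance between the conditional law of $\mathbf Y$ and $\mathcal N(0,I_n)$ is at most twice the joint total variation distance. So there are designs for which this distance tends to zero, while the conditional law of $\theta$ concentrates on the alternatives described above. For these designs, every level-$\alpha$ test has average power at most $\alpha+o(1)$. ∎

## 7. Procedures involved in the proofs of the minimax upper bounds

### 7.1 A scan over models of size up to $k^2$

This section proves Theorem 4.1, Proposition 4.3 and the upper bound in Theorem 4.2.

Consider $p$ vectors in a Euclidean space, and let $P_T$ be the projection onto the span of those indexed by $T$. Define
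$$F_m(y)=\max_{|T|\le m}\|P_Ty\|^2.$$
Let $u$ be a unit vector in the span of $k$ of the vectors, and let $Z$ be standard Gaussian. Adding these $k$ indices to a maximizer for $Z$ gives, for all real $t$,
$$F_{m+k}(Z+tu)\ge F_m(Z)+t^2+2t\langle Z,u\rangle.\tag{7.1}$$

Assume that $k^2\le p$, and let $E_*=\mathbb EF_{k^2}(Z)$. The chi-square Laplace transform and a union bound give, for every $\gamma>0$,
$$E_*\le(2+\gamma)k^2\log(ep/k^2)+C(\gamma)k^2.$$
By the Gaussian Poincaré inequality, $\operatorname{Var}F_m(Z)\le4\,\mathbb EF_m(Z)\le4E_*$ for all $m\le k^2$.

The $k$ increments $\mathbb EF_{m+k}(Z)-\mathbb EF_m(Z)$, for $m=0,k,\dots,k^2-k$, sum to $E_*$. Choose $m$ whose increment is at most $E_*/k$, and reject when
$$F_{m+k}(y)>\mathbb EF_{m+k}(Z)+2\sqrt{E_*/\alpha}.$$
This test has level $\alpha$ by Chebyshev's inequality. With probability at least $1-\delta/2$,
$$F_m(Z)\ge\mathbb EF_m(Z)-4\sqrt{E_*/\delta}\qquad\text{and}\qquad|\langle Z,u\rangle|\le2/\sqrt\delta.$$
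On this event, (7.1) shows that the test rejects $Z+tu$ for every $t>0$ such that
$$t^2-Ct>E_*/k+C\sqrt{E_*}.\tag{7.2}$$
In particular, $t^2\ge C\psi$ suffices.

If $k^2>p$, the chi-square test based on $F_p$ has the same property, because $\psi\asymp\sqrt p$. In $\mathbb R^n$, the test based on $\|y\|^2$ needs only $t^2\ge C\sqrt n$.

**Known variance.** Apply these tests to $\mathbf Y/\sigma$ and the columns of $\mathbf X$. This proves Theorem 4.1 for fixed designs, and (7.2) gives the upper bound in Theorem 4.2. For Gaussian designs, argue conditionally on $\mathbf X$ and use that $\|\mathbf X\theta_0\|^2\ge n\|\Sigma^{1/2}\theta_0\|^2/2$ with probability at least $1-e^{-n/16}$.

**Unknown variance, Gaussian design.** Work in the range of $\Sigma$, with the columns of $\Sigma^{1/2}$ as the $p$ vectors. Apply the test to
$$W=\Sigma^{-1/2}\mathbf X^T\mathbf Y/\|\mathbf Y\|.$$
Under the null hypothesis, $W$ is standard Gaussian for every $\sigma$.

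Under the alternative, put $b=\Sigma^{1/2}\theta_0$, $u=b/\|b\|$ and $s^2=\sigma^2+\|b\|^2$. Gaussian conditioning gives
$$W\mid\mathbf Y\sim\mathcal N\big(\|\mathbf Y\|\,b/s^2,\ I-bb^T/s^2\big).$$
Hence $W$ has the law of $Z+tu$, with $Z$ standard Gaussian and
$$t=\|\mathbf Y\|\,\|b\|/s^2-(1-\sigma/s)\langle Z,u\rangle.$$
Since $\|\mathbf Y\|^2\ge ns^2/2$ with probability at least $1-e^{-n/16}$, the power is at least $1-\delta$ once $n\|b\|^2/s^2\ge C\psi$. This proves Proposition 4.3. ∎

### 7.2 The Fisher scan: upper bounds in Theorem 4.4

We use a Bonferroni test of the kind used in [15], and keep track of its constants. Reject when
$$\min_{|T|=k}\|\mathbf Y-P_T\mathbf Y\|^2\le t\,\|\mathbf Y\|^2,\qquad\frac1t=\frac n{n-k}\Big(\frac nk\Big)^{k/(n-k)}\Big\{\frac1\alpha\binom pk\Big\}^{2/(n-k)}.$$
To bound the level, we may enlarge each span to dimension $k$. For independent chi-square variables, Chernoff's bound with parameter $(n-k)/(2nt)$ gives
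$$\mathbb P\big\{(1-t)\chi^2_{n-k}\le t\chi_k^2\big\}\le\Big(\frac{nt}{n-k}\Big)^{(n-k)/2}\Big(\frac nk\Big)^{k/2}=\alpha\Big/\binom pk.$$
The level is therefore at most $\alpha$ for every $\sigma$.

Under the alternative, the minimum is at most $\sigma^2\|Z\|^2$, and $\|\mathbf Y\|\ge\|\mathbf X\theta_0\|-\sigma\|Z\|$. By Chebyshev's inequality for $\|Z\|^2$,
$$(\rho^*_{F,U}[k])^2\le\big(1+\sqrt{2/(n\delta)}\big)\big(1+t^{-1/2}\big)^2.$$
Since $\binom pk\le(ep/k)^k$, the ratio of $1/t$ to $(p/k)^{2k/(n-k)}$ is bounded for $k\le n/2$. It is at most $1+o(1)$ as $n/k\to\infty$. Both upper bounds follow. ∎

## 8. Density and moment bounds

**Lemma 8.1.** Assume that $p\ge n+3$ and $n\ge4$.

1. The first $n-1$ coordinates of a uniform unit vector in $\mathbb R^{p-1}$ have a density that is continuous and maximal at $0$. Call its value there $c_1$.
2. Let $W$ be an $(n-2)\times(p-2)$ matrix with Haar distributed orthonormal rows. For linearly independent $a,a'$, the density of $(Wa,Wa')$ is at most $c_2\{\|a\|\|a'\|\sin\angle(a,a')\}^{2-n}$, where $c_2\le2\pi c_1^2/(p-3)$.

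*Proof.* The upper $m\times r$ block of a Haar orthogonal matrix of size $N\ge m+r+1$ has density [10, Chapter 7]
$$z\mapsto\det(I-z^Tz)^{(N-m-r-1)/2}\prod_{i=0}^{r-1}\frac{\Gamma((N-i)/2)}{\pi^{m/2}\,\Gamma((N-m-i)/2)}$$
on the set $z^Tz\preceq I$. Apply this with $(N,m,r)=(p-1,n-1,1)$ and $(p-2,n-2,2)$, and change variables in the second case. The values at zero satisfy
$$\frac{c_2}{c_1^2}=\frac{2\pi}{p-3}\cdot\frac{\Gamma(\frac{p-2}2)}{\Gamma(\frac{p-1}2)}\cdot\frac{\Gamma(\frac{p-n}2)}{\Gamma(\frac{p-n-1}2)}.$$
The result follows because $\Gamma(x+\frac12)/\Gamma(x)$ is increasing. ∎

**Lemma 8.2.** With the notation of the proof of Lemma 6.2, for $1\le m\le n-2$,
$$\mathbb E[\Gamma^{2m}\mid A,\mu,\mu']\le(C\log Q/Q)^m,\qquad\mathbb E[\Delta^{-m};\mathcal A]\le(CR)^{m/2}.$$
Moreover, $\mathbb P(\Delta\le u,\mathcal A)=O(u^{n-1})$ as $u\to0$.

*Proof.* We use the bound $\mathbb E(\chi_f^2)^{-r/2}\le(C/f)^{r/2}$, valid for $0<r\le f-1$. For $r=f-1$ it follows from Stirling's formula, and for smaller $r$ from Jensen's inequality.

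Represent the plane as the column span of a $p\times2$ standard Gaussian matrix $G$. If $w$ is supported in $T$ and $y=\Pi w$, then $\|y\|^2\le\|y_T\|\,\|w\|$. Hence
$$\frac{\|\Pi w\|}{\|w-\Pi w\|}\le\frac{\|y_T\|}{\|y_{T^c}\|}\le\frac{\|G_T\|_{\mathrm{op}}}{\sigma_{\min}(G_{T^c})}.$$
Take $|T|=2k$ and $r=k\log Q$, so that $2n\le r\le p/4$. The numerator has $L^r$ norm at most $C\sqrt r$ and is independent of the denominator. The quantity $\sigma_{\min}(G_{T^c})^{-2}$ is at most the trace of $(G_{T^c}^TG_{T^c})^{-1}$, which is a sum of two inverse $\chi^2_{p-2k-1}$ variables.

The ratio therefore has $L^r$ norm at most $C\sqrt{r/p}$. There are at most $e^{4r}$ sets $T$, so their maximum obeys the same bound up to a constant. This proves the first claim.

On $\mathcal A$, we have $\Delta\ge\frac12\sin\angle(\mu,\mu')$. Decompose $\mu'=\mu'_\parallel+\mu'_\perp$ along $\mu$ and its orthogonal complement. Then
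$$\Delta^{-1}\le2+2\|\mu'_\parallel\|/\|\mu'_\perp\|.$$
With $c=\tau^2/R\ge1/2$, the variable $\|\mu'_\perp\|^2$ has law $c(1+c)\chi^2_{n-1}$. It is independent of $\|\mu'_\parallel\|$, whose $L^n$ norm is at most $C\sqrt{nR}$. The two remaining claims follow. ∎

## References

[1] E. Arias-Castro, E. Candès and Y. Plan. Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.* 39 (2011).

[2] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36 (1965).

[3] A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. arXiv:1902.07324.

[4] Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8 (2002).

[5] A. Campello, D. Dadush and C. Ling. AWGN-goodness is enough: capacity-achieving lattice codes based on dithered probabilistic shaping. arXiv:1707.06688.

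[6] A. Carpentier, O. Collier, L. Comminges, A. Tsybakov and Y. Wang. Estimation of the $\ell_2$-norm and testing in sparse linear regression with unknown variance. arXiv:2010.13679.

[7] O. Collier, L. Comminges and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45 (2017).

[8] C. Di, D. Proietti, E. Telatar, T. Richardson and R. Urbanke. Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Trans. Inform. Theory* 48 (2002).

[9] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika* 101 (2014).

[10] M. Eaton. *Group Invariance Applications in Statistics.* IMS, 1989.

[11] Yu. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electron. J. Stat.* 4 (2010).

[12] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37 (2007).

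[13] G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

[14] C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.* 46 (1945).

[15] N. Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6 (2012). arXiv:1008.0526.

[16] N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24 (2018). arXiv:1602.08006.
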